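\documentclass[12pt]{article}

\usepackage{amssymb,amsmath}

\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\cB}{\mathcal{B}}

\newtheorem{propn}{Proposition}
\newtheorem{cor}[propn]{Corollary}

\begin{document}

\begin{center}
{\large A short proof of Mercer's bounds on the peak sidelobe level}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Mercer showed in 2015 that, for $n>1$ and $\psi>0$, the binary
sequences of length~$n$ with peak sidelobe level above
$\sqrt{2n\psi}$ make up a proportion at most $2n/(\psi e^{\psi})$
of the total. This note obtains the same inequality from one
averaging identity and a geometric series. The proof needs no
independence lemma, no quoted tail bound and no integral.
It also shows that a greedy rule of Schmidt, with a different
parameter, gives peak sidelobe level below
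$\sqrt{2n(\log n-\log\log n+0.862)}$ for every $n>1$.
\end{abstract}

Write $\cB_n=\{+1,-1\}^n$, and call its elements
$$
A=(a_0,a_1,\ldots,a_{n-1})
$$
{\bf binary sequences} of {\bf length}~$n$. The aperiodic
{\bf autocorrelation} of $A$ at shift~$k$ is
$$
c_k=c_k(A)=\sum_{j=0}^{n-k-1}a_ja_{j+k}\qquad(1\le k\le n),
$$
where it is convenient to allow the empty sum $c_n=0$.
When $n>1$, the {\bf peak sidelobe level} of $A$ is
$$
\mu(A)=\max_{1\le k\le n-1}\abs{c_k}.
$$
Two standard questions are how small $\mu(A)$ can be, and how large
it usually is. A property holds for `almost all' sequences if the
proportion of $\cB_n$ having it tends to~1 as $n\to\infty$.
All logarithms below are natural.

The study of the typical value goes back to Moon \& Moser \cite{MM}.
Following work of Mercer \cite{Mer06} and of Alon, Litsyn \& Shpunt
\cite{ALS}, Schmidt \cite{Sch14} showed that
$\mu(A)/\sqrt{n\log n}$ tends to $\sqrt2$ in probability when $A$
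is uniform in~$\cB_n$. Schmidt \cite{Sch12} also constructed, for
each $n>1$, a sequence with $\mu(A)\le\sqrt{2n\log(2n)}$.
Mercer \cite{Mer15} then gained a term $-\log\log n$ in the upper
bounds, by means of the inequality that is our subject.

Sharper asymptotic results appear in a recent preprint of Kasugai
\cite{Kas}. It shows that the minimum of $\mu$ on $\cB_n$ is
$O(\sqrt n)$, and that for uniform $A$ the quantity
$\mu(A)^2/(2n)-\log n+\frac32\log\log n$ has a Gumbel limit law.
Those theorems rest on estimates for Gauss sums and on
high-dimensional Gaussian approximation, respectively. Our concern
here is the proof of Mercer's inequality, which is explicit at
every length and every threshold.

The proof in \cite{Mer15} quotes two results: the independence of
the products that make up~$c_k$, and a Chernoff bound. A union bound
then leads to $\sum_k\exp(-n\psi/k)$. This sum is compared with an
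integral, which is transformed by a substitution and finally
estimated. We replace all of these steps by a linear recurrence,
which records what happens to a single weight when one sign is
appended to a sequence.

The weight, a sum of hyperbolic cosines, is not new. It is a form
of the exponential moment method that underlies Chernoff's bound,
and is familiar from Spencer's balancing games \cite{Spe} and from
derandomization \cite{AS}. The closest earlier argument is that of
Schmidt \cite{Sch12}, who applied this technique to autocorrelations
in the construction just mentioned. What we add is the observation
that the mean weight is a geometric series, and that summing it
already gives Mercer's inequality, constant included.

Proposition 1 and Corollaries 2--4 below are the results of
\cite{Mer15}, under the same numbers and in marginally stronger form.

\begin{propn}
For every integer $n>1$ and every real $\psi>0$, the sequences with
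$$
\mu(A)\ge\sqrt{2n\psi}
$$
form a proportion of $\cB_n$ that is less than
$$
\frac{2n}{\psi e^{\psi}}.
$$
\end{propn}

\begin{cor}
For fixed $\eps>0$, almost all $A\in\cB_n$ have
$$
\mu(A)<\sqrt{2n\big(\log n-(1-\eps)\log\log n\big)}.
$$
\end{cor}

\begin{cor}
For fixed $\eps>0$ and $n\to\infty$, a proportion at least
$1-e^{-\eps}-o(1)$ of the sequences $A\in\cB_n$ have
$$
\mu(A)<\sqrt{2n\big(\log n-\log\log n+\log2+\eps\big)}.
$$
\end{cor}

\begin{cor}
Put $K_0=\log(2+1/e)=0.86199\ldots<0.862$.
For every $n>1$, some $A\in\cB_n$ has
$$
\mu(A)<\sqrt{2n\big(\log n-\log\log n+K_0\big)}.
$$
\end{cor}

The same recurrence tells us how to find such a sequence.
The following rule is the one in \cite{Sch12}, with a different
value of the parameter~$t$.

\begin{cor}
Given $n>1$, put $t=\sqrt{2(\log n-\log\log n+K_0)/n}$ and $a_0=1$.
For $m=1,\ldots,n-1$ in turn, take $a_m=-1$ if
$$
\sum_{k=1}^{m}a_{m-k}\sinh\big(t\,c_k(a_0,\ldots,a_{m-1})\big)>0,
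$$
and $a_m=+1$ otherwise. Then $(a_0,\ldots,a_{n-1})$ satisfies the
inequality of Corollary~4.
\end{cor}

{\bf Proof of Proposition 1:}

Put $t=\sqrt{2\psi/n}$ and $q=e^{t^2/2}=e^{\psi/n}$. Comparing power
series gives $\cosh t\le q$ and $q-1>\psi/n$.
To a binary sequence $A$ of any length $m\ge1$, assign the weight
$$
W(A)=\sum_{k=1}^{m}\cosh(tc_k).
$$
Appending a sign $x$ to $A$ turns $c_k$ into $c_k+xa_{m-k}$ for
$1\le k\le m$, and creates one new term, $\cosh0=1$. Since
$\cosh(y+t)+\cosh(y-t)=2\cosh y\cosh t$, it follows that
\begin{equation}\label{step}
\frac{W(A,+1)+W(A,-1)}{2}=1+W(A)\cosh t\le1+qW(A).
\end{equation}
We have $W=1$ on $\cB_1$, so by induction on the length, the mean
of $W$ over $\cB_n$ is at most
\begin{equation}\label{mean}
1+q+\cdots+q^{n-1}<\frac{q^n}{q-1}<\frac{ne^{\psi}}{\psi}.
\end{equation}
All weights are positive, and a sequence with
$\mu(A)\ge\sqrt{2n\psi}$ has weight at least
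$\cosh(2\psi)>e^{2\psi}/2$. The proportion of such sequences is
therefore less than
$$
\frac{ne^{\psi}/\psi}{e^{2\psi}/2}=\frac{2n}{\psi e^{\psi}},
$$
as claimed.

{\bf Proof of Corollaries 2, 3 and 4:}

Write $L=\log n$, and take $\psi=L-\log L+K$ with $K>0$.
Then $\psi>0$ and $e^\psi=ne^K/L$, so the bound in Proposition~1 is
\begin{equation}\label{bound}
\frac{2n}{\psi e^{\psi}}=\frac{2}{e^K}\cdot\frac{L}{\psi}.
\end{equation}
For Corollary 2, choose $K=\eps\log L$ (with $n\ge3$), and for
Corollary 3, choose $K=\log2+\eps$. In both cases $L/\psi\to1$,
so (\ref{bound}) tends to $0$ and to $e^{-\eps}$, respectively.

For Corollary 4, choose $K=K_0$. The inequality $y\le e^{y-1}$
at $y=\log L-K$ gives $\psi\ge L-Le^{-K-1}$, that is,
$$
e^K\psi\ge\big(e^K-1/e\big)L=2L.
$$
Thus (\ref{bound}) is at most~1. As the inequality in Proposition~1
is strict, some $A\in\cB_n$ has $\mu(A)<\sqrt{2n\psi}$.

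{\bf Proof of Corollary 5:}

Keep $\psi=L-\log L+K_0$, so that $t=\sqrt{2\psi/n}$, and define
$q$ and $W$ as before. For $A\in\cB_m$, the addition formula for
$\cosh$ also gives
$$
W(A,+1)-W(A,-1)=2\sinh t\sum_{k=1}^{m}a_{m-k}\sinh(tc_k).
$$
Hence the rule always selects an extension of least weight, and by
(\ref{step}) this weight is at most $1+qW(A)$. By (\ref{mean}), the
final sequence has weight less than $ne^\psi/\psi$. This is at most
$e^{2\psi}/2$, because (\ref{bound}) is at most~1. Each of its
autocorrelations therefore satisfies $t\abs{c_k}<2\psi$, that is,
$\abs{c_k}<\sqrt{2n\psi}$.

The guarantee in Corollary 5 is smaller than the one proved in
\cite{Sch12} as soon as $\log n>1+1/(2e)$, and so for all $n\ge4$.
We close with a few values of the two guarantees.

\begin{center}
\begin{tabular}{c|c|c}
$n$ & $\sqrt{2n\log(2n)}$ & $\sqrt{2n(\log n-\log\log n+K_0)}$ \\ \hline
100 & 32.55 & 28.07 \\
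1000 & 123.30 & 108.05 \\
10000 & 445.05 & 396.28 \\
100000 & 1562.44 & 1409.36
\end{tabular}
\end{center}

\end{document}
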